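# Optimizing Over All Combinatorial Embeddings of a Random Biconnected Planar Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a biconnected planar graph and a cost for each cycle, it is NP-hard to find an embedding whose face cycles have minimum total cost. Mutzel and Weiskircher formulated this problem as an integer linear program with one variable for each cycle that bounds a face in some embedding. In their experiments the program had linear size and was solved almost at once, although the graphs had exponentially many embeddings.

We prove theorems of this kind for random labelled simple biconnected planar graphs on $n$ vertices. The costs are arbitrary and may be chosen after the graph is known. Under the uniform distribution, the problem can be solved exactly in linear expected time, and the convex hull of all embeddings is the projection of a linear program of linear expected size.

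Now give every edge a fixed weight $y>0$, which produces any edge density strictly between one and three. Then the expected number of variables of the integer program is still linear. With high probability, the problem can be solved in polynomial time and by a linear program of polynomial size.

## 1 Introduction

A *combinatorial embedding* of a planar graph records the clockwise order of the edges around each vertex in a drawing without crossings. In a biconnected graph, the embedding is determined by the directed cycles that bound its faces. We call a directed cycle a *candidate* if it bounds a face in at least one embedding. The *embedding polytope* is the convex hull of the incidence vectors of the embeddings, with one coordinate for each candidate.

Mutzel and Weiskircher [14] asked for an embedding that minimizes the total cost of its face cycles. This is linear optimization over the embedding polytope, and it is hard even for simple costs. Woeginger [17] proved that minimizing the number of long faces is NP-hard. Da Lozzo, Jelínek, Kratochvíl and Rutter [4] proved the same for the size of the largest face and gave a 6-approximation. Da Lozzo and Rutter [5] proved hardness for maximizing the number of faces taken from a given list and gave a $(4+\varepsilon)$-approximation.

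The integer linear program (ILP) of [14] has one variable for each candidate. In the worst case it is huge. A ring of $k$ quadrilaterals, glued at opposite vertices, has maximum degree four and at least $2^k$ candidates. Yet the experiments in [14] produced only a linear number of variables, and no program took more than two seconds to solve. The authors reported both findings as surprises. We know of no earlier theorem that accounts for either of them.

In this paper we show that this behaviour is typical. Let $G_{n,y}$ be a random simple biconnected planar graph on $\{1,\dots,n\}$, where a graph with $m$ edges has probability proportional to $y^m$. The case $y=1$ is the uniform distribution.

- For every fixed $y$, the candidates of $G_{n,y}$ have linear expected total length.
- For every fixed $y$, with high probability the graph is such that *every* cost function can be optimized exactly in polynomial time.
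- For $y=1$, this takes linear expected time.

The last two bounds also hold for the size of a linear program, without integrality constraints, that projects onto the embedding polytope.

The first result comes from an identity: graphs with a marked candidate satisfy the same equation as planar maps with a weighted root face. The other two come from percolation. The parts of the graph that can be flipped create dependencies between neighbouring faces, and we show that these dependencies die out quickly at every density.

We rely on the enumeration of biconnected planar graphs by Bender, Gao and Wormald [2] and of nonseparable maps by Brown and Tutte [3]. Drmota, Giménez and Noy [7] passed between maps and graphs in a related way to study vertex degrees. Revealing a random map face by face is the idea of Angel's peeling process [1].

Section 2 describes SPQR-trees and the counting results that we need. Section 3 constructs the algorithm and the linear program. Section 4 proves the main theorem, and Section 5 compares it with the experiments.

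## 2 SPQR-trees

### 2.1 Networks and their embeddings

A *dart* is an edge with a direction. A *network* is a simple graph with two ordered *poles* that is either a single edge, or is biconnected and planar once the poles are adjacent. The other vertices are labelled, and their number is the *size* of the network. Deleting a *reference dart* from a biconnected planar graph $G$ leaves a network.

Every network is of exactly one of four types [6, 16]:

- **Q:** a single edge.
- **S:** a series composition of at least two networks, none of type S.
- **P:** a parallel composition of at least two networks, none of type P and at most one of type Q.
- **R:** a triconnected planar graph in which a *root edge* between the poles is deleted and every other edge $e$ is replaced by a network $N_e$.

This recursion is the SPQR-tree, which can be computed in linear time [11]. The *skeleton* of a node has one edge for each child, together with the root edge. Its *inner faces* are those that avoid the root edge.

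We fix a reference embedding of each R-skeleton. The *state* of a P-node is a linear order of its children, and the state of an R-node is one bit. Given all states, we embed the networks from the leaves upward. At each node we insert the embedded children into the skeleton. At an R-node whose bit is set, we then mirror the whole network.

Embeddings of $G$ correspond to independent choices of embeddings of the skeletons [6]. Hence they correspond bijectively to choices of states.

An embedded network is bounded by two paths between its poles, called its *sides*. Apart from the two faces at the reference dart, every face of $G$ arises from exactly one inner face of a skeleton, by replacing each edge with a side of its network. Mirroring further up the tree only reverses the direction of this cycle.

### 2.2 Counting networks

Fix $y>0$. Constants in $O(\cdot)$ may depend on $y$. In generating functions, a network of size $n$ with $m$ edges has weight $x^ny^m/n!$. Let $D(x)$ count all networks, and let $D_S,D_P,D_R$ count those of each type.

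A *rooted map* is a connected graph embedded in the sphere, with a distinguished dart. Put

$$T(x,z,l)=\sum_M x^{v-2}z^{m-1-k}l^k .$$

Here $M$ runs over the rooted simple triconnected maps, $v$ and $m$ are its numbers of vertices and edges, and $k+1$ is the degree of its root face. The decomposition gives the following equations [2, 16]:

$$D_S=\frac{xD^2}{1+xD},\qquad 1+D=(1+y)e^{D_S+D_R},\qquad D_R=\tfrac12T(x,D,D). \tag{1}$$

**Fact 1** ([2], see also [10]). *For each $y>0$ there is $s>0$ such that the radius of convergence $\rho$ of $D$ and the value $z=D(\rho)$ satisfy*

$$\rho=\frac{s^3(s+2)}{2s+1},\qquad z=\frac{3}{4s(s+2)},$$

$$D_S(\rho)=\frac{9s}{4(s+2)^2(3s+2)},\qquad D_R(\rho)=\frac{5s}{8(2s+1)(2s+3)(3s+2)(s+2)^2}.$$

*The function $D$ is analytic in a $\Delta$-domain at $\rho$, where $D(x)=z+c_1(\rho-x)+O(|\rho-x|^{3/2})$. Thus $[x^n]D=O(n^{-5/2}\rho^{-n})$. The total weight of the biconnected planar graphs on $n$ vertices is $b_n=\Theta(n^{-7/2}\rho^{-n}n!)$. For each $\mu\in(1,3)$ there is a $y$ for which $G_{n,y}$ has exactly $\lfloor\mu n\rfloor$ edges with probability $\Omega(n^{-1/2})$.*

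The parameter used in [2] is $t=1/(2s+1)$. For $y=1$ we have $\rho=0.03819\ldots$, $z=1.0941\ldots$ and $D_R(\rho)=0.00212\ldots$.

Let $f\ge0$ be a function of networks that ignores labels, and let $F$ be the generating function of networks weighted by $f$. Counting pairs of a graph and a dart gives

$$\mathbb E\sum_{\text{darts }d}f(G_{n,y}-d)\le \frac{y\,n!\,[x^{n-2}]F}{b_n}=O\big(n^{7/2}\rho^n[x^{n-2}]F\big). \tag{2}$$

Our algorithms take as reference dart the one from vertex 1 to its smallest neighbour. Under a random relabelling, each dart is taken with probability at most $1/(2n)$. So the resulting network $N_0$ satisfies

$$\mathbb E f(N_0)=O\big(n^{5/2}\rho^n[x^{n-2}]F\big). \tag{3}$$

## 3 Recursive construction of the linear program

### 3.1 Intuition

Consider two neighbouring faces of an R-skeleton. If the edge between them stands for a path, that edge offers no choice. Otherwise its network can be flipped, which changes both faces at once. The hardness of the problem comes from large systems of such dependencies. We therefore split each skeleton into its systems of dependent faces and treat them separately.

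We assume that the cost of a directed cycle is returned by an oracle once the cycle has been written down, and that an arithmetic operation takes one step. We say that $G$ is *solved with effort $t$* if $O(t)$ steps suffice for each of two tasks:

1. to find an optimal embedding for any given cost function;
2. to write down a linear program whose feasible region projects onto the embedding polytope.

### 3.2 The variables

All children of S- and P-nodes are *exposed*. A child of an R-node is exposed if its skeleton edge lies on one of the two faces at the root edge. Otherwise it is *hidden*.

The *rim* of a network $N$ consists of its top node and the rims of the exposed children of that node. Let $\kappa(N)$ be the number of ways to choose states on the rim, and let $\ell(N)$ be the number of Q-nodes in the rim. The rim has fewer than $2\ell(N)$ nodes. By induction, the sides of $N$ depend only on the states of the rim and use only its Q-nodes.

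A network is *rigid* if it is a path, and *flexible* otherwise. The *heads* are $N_0$ and the flexible networks on hidden edges. Every P- or R-node lies in the rim of exactly one head.

Each head $N$ gets one variable. Its value consists of the states of the rim and one parity bit, which says whether $N$ is mirrored an odd number of times further up. The bit of $N_0$ is zero. The bit of any other head is determined by the value of the head above it.

### 3.3 Splitting a skeleton into clusters

In an R-skeleton, join two inner faces if they share a hidden edge with a flexible network. The components of the resulting planar graph are the *clusters*. A cluster *belongs* to the head whose rim contains the R-node.

Let $K$ be a cluster belonging to $N$. The directed face cycles of $G$ that arise from $K$ are determined by the variable of $N$ and the variables of the heads on the edges of $K$. The faces that arise from P-nodes in the rim of $N$ are determined by the variable of $N$ alone. For $N=N_0$, so are the two faces at the reference dart.

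### 3.4 The linear program

We use two measures of difficulty. For a constant $\gamma>1$, put $\lambda(N)=\kappa(N)\gamma^{\ell(N)}$ and

$$W=\sum_{\text{heads }N}\lambda(N)\Big(1+\sum_{K\text{ belonging to }N}\ \prod_{e}\lambda(N_e)\Big). \tag{4}$$

The product runs over all hidden edges that bound a face of $K$.

The *weight* of a simple path in a cluster is the product of $\kappa(N_e)$ over the hidden edges that bound a face of the path. Let $\Pi$ be the maximum of all path weights and of all $\kappa(N)$ for heads $N$.

**Lemma 1.** *Every biconnected planar graph can be solved with effort $n+W$. It can also be solved with effort $n^{O(1)}\Pi^4$.*

**Proof.** We make one table for each head $N$, whose rows are the values of its variable. We also make one table for each cluster $K$ belonging to $N$. A row of this table consists of a value of $N$ and rim states for the heads on the edges of $K$. Their parity bits are then determined.

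Join the table of $K$ to the table of $N$ and to the tables of these heads. This gives a tree in which the tables containing any one variable are connected. An embedding is the same as a choice of one row per table such that adjacent tables agree on their common variables. By Section 3.3, every face can be assigned to one table whose row determines it. Dynamic programming on the tree therefore finds an optimal embedding.

The linear program is the usual one for such a dynamic program [12]. It has a nonnegative variable for each row. The variables of each table sum to one, and adjacent tables have the same marginal distribution on their common variables. The coordinate $x_c$ is the sum of the variables of the rows that produce the cycle $c$.

Every embedding gives a feasible solution. Conversely, given a feasible solution, choose rows at random from the root downward, each conditioned on the variables shared with its parent. Every row is then chosen with the prescribed probability, so $x$ is a convex combination of embeddings.

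A row of $N$ can be processed in $O(\ell(N))$ steps. A row of $K$ can be processed in $O(\ell(N)+\sum_e\ell(N_e))$ steps, with $e$ as in (4). This includes writing down the faces. Since $j=O(\gamma^j)$, the first bound follows.

For the second bound, recall that a connected planar graph with a rooted spanning tree has an efficiently computable tree decomposition whose bags are unions of three root paths [8, 15]. Apply this to each cluster $K$. Replace the table of $K$ by one table per bag, containing the variable of $N$ and the variables on the edges of $K$ incident with the bag.

The bags that contain either end of an edge form a subtree. So we again get a tree of tables as above, and each table has at most $2\Pi^4$ rows. ■

## 4 The main theorem and its proof

**Theorem 1.** *Fix $y>0$.*

*(a) The expected total length of all candidates of $G_{n,y}$ is $O(n)$. In particular, the ILP of [14] has $O(n)$ variables in expectation.*

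*(b) For every $c$ there is $C$ such that $G_{n,y}$ is solved with effort $n^C$ with probability $1-O(n^{-c})$. The same holds for a uniformly random labelled simple biconnected planar graph with $n$ vertices and $\lfloor\mu n\rfloor$ edges, for every fixed $\mu\in(1,3)$.*

*(c) The uniformly random graph $G_{n,1}$ is solved with expected effort $O(n)$.*

The algorithms are deterministic and always correct. The effort depends on the graph only, so it covers all cost functions at once. Replacing addition by the maximum in the dynamic program gives the same time bounds for minimizing the largest face.

We prove the three parts in turn, each through a few lemmas.

### 4.1 The number of candidates

Let $L(x)$ count pairs of a network and a path that is its left side in some embedding. The pairs of type S contribute $L_S=xL^2/(1+xL)$, and those of type R contribute $L_R=T(x,D,L)$.

Regard any network as a parallel composition of one or more networks that are not of type P. The chosen path lies in one of them. If that one has type S or R, the others contribute $1+D$. If it is an edge, they contribute $e^{D_S+D_R}=(1+D)/(1+y)$. Hence, with $a=y/(1+y)$,

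$$L=(1+D)\Big(a+\frac{xL^2}{1+xL}+T(x,D,L)\Big). \tag{5}$$

We compare this with *plane networks*. These are rooted nonseparable maps with at least two edges, with the root edge deleted. Multiple edges are allowed. Give weight $x$ to each vertex other than the poles, weight $\theta$ to each edge, and an extra factor $u$ to each edge on the left side. Let $\Lambda(u)$ be the total weight, and let $Z=\Lambda(1)$. The same decomposition, now with ordered parallel components, gives

$$\Lambda=(1+Z)\Big(u\theta+\frac{x\Lambda^2}{1+x\Lambda}+T(x,Z,\Lambda)\Big). \tag{6}$$

This is equation (5) if $Z=D$ and $u\theta=a$.

The advantage of plane networks is that they also satisfy the equation of Brown and Tutte [3]:

$$\frac{\Lambda}{1+x\Lambda}=u\theta\Big(1+\frac{\Lambda-Z}{u-1}\Big). \tag{7}$$

Its left side counts the plane networks that are not series compositions. Such a network is either an edge, or deleting its first left edge leaves a plane network. In the second case, an outer side of length $k$ contributes $u+\dots+u^k$.

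**Lemma 2.** *Let $x=\rho$, $\theta=\dfrac{4}{(2s+1)(s+2)^2}$ and $u^*=1+\dfrac1{2s}$. Then*

$$Z=z,\qquad \Lambda(u^*)=z+\frac1{4s^2},\qquad a<u^*\theta .$$

*For $0<u<u^*$, the quadratic equation for $\Lambda$ obtained from (7) has nonzero discriminant.*

**Proof.** By [3], $x\theta Z=UV(1-U-V)$, where $(U,V)$ is the least nonnegative solution of $U=x\theta/(1-V)^2$ and $V=\theta/(1-U)^2$. One solution is $U=s/(s+2)$, $V=1/(2s+1)$. It satisfies $4UV=(1-U)(1-V)$, so the two curves are tangent there, and by convexity there is no smaller solution. This gives $Z=z$.

Equation (7) now reads

$$\rho u\theta\,\Lambda^2+\big[u\theta(1+\rho(u-1-z))-u+1\big]\Lambda+u\theta(u-1-z)=0 .$$

Its discriminant factors as

$$\Big(1-\frac u{u^*}\Big)^3\Big(1-\frac{s^2}{(s+2)^2}\cdot\frac u{u^*}\Big).$$

So the power series $\Lambda(u)$ is analytic for $|u|<u^*$. As $u\uparrow u^*$ it tends to the double root, which is $z+1/(4s^2)$.

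Finally, by (1),

$$a=1-\frac{e^{D_S(\rho)+D_R(\rho)}}{1+z}\le\frac{z-D_S(\rho)}{1+z}=\frac{12}{(2s+3)(3s+2)(s+2)}<\frac2{s(s+2)^2}=u^*\theta .$$

The last inequality is $6s^2+12s<6s^2+13s+6$. ■

**Proof of Theorem 1(a).** At $x=\rho$ and $u=a/\theta$, the recursions behind (5) and (6) coincide. So $L(\rho)=\Lambda(a/\theta)$, which is finite by Lemma 2.

Put $\theta(x)=D/(1+D)-D_S-2D_R$. Then $\theta(0)=a$, and Fact 1 shows that $\theta(\rho)$ is the number $\theta$ of Lemma 2. With edge weight $\theta(x)$, equation (6) at $u=1$ is solved by $Z=D(x)$. For small $x$, the solutions of (5) and (6) near $y$ are unique. Hence $Z=D(x)$ and $L(x)=\Lambda(a/\theta(x))$, and (7) becomes

$$(a-\theta(x))L=a(1+xL)\big(a-\theta(x)+\theta(x)(L-D)\big). \tag{8}$$

By analytic continuation this holds for all $|x|\le\rho$.

On this disc, $1+D$ and $1+xD$ do not vanish, by (1). So the coefficients of the quadratic equation (8) are locally analytic functions of $x$ and $D(x)$. Its discriminant is nonzero at $\rho$ by Lemma 2. Thus, near $\rho$, the function $L$ is analytic in $x$ and $D(x)$, and has an expansion of the same form as $D$.

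In particular $L'(\rho)<\infty$. Since the coefficients of $L$ are nonnegative, $L'$ is bounded on the disc. There are only finitely many other singularities $\xi$ with $|\xi|=\rho$. At each of them, $L$ has an expansion in powers of $(\xi-x)^{1/2}$. Because $L'$ is bounded, its first nonintegral exponent is at least $3/2$.

The transfer theorem [9] now gives $[x^n]L=O(n^{-5/2}\rho^{-n})$.

The candidates through a dart $d$ correspond to the possible left sides of $G-d$. Summing over all darts and applying (2) proves the claim. ■

### 4.2 Dependent faces at every density

A *chain* in a rooted map is a sequence of distinct faces $F_0,\dots,F_k$, together with a *crossed edge* between $F_{i-1}$ and $F_i$ for each $i\ge1$. We require that $F_0$ is the root face and that the root edge is not crossed. The *perimeter* $p$ of the chain is the sum of the degrees of its faces.

**Lemma 3.** *Suppose that*

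$$g'=\frac{g}{(1+\rho z)^2}<\frac4{(2s+1)^2(s+2)^2},\qquad g\ge0.$$

*Then there is $w>1$ such that $\sum\rho^vz^{m-k}g^kw^p<\infty$, where the sum runs over all rooted simple triconnected maps and all their chains.*

**Proof.** We use the weights $\rho$ and $\theta$ of Lemma 2.

Replace each uncrossed edge, other than the root edge, by a plane network. These have total weight $z$. Replace each crossed edge by a plane network with a marked bridge, and give that bridge weight $g'$. These have total weight $(1+\rho z)^2g'=g$.

The result is a nonseparable map with a chain that crosses the marked bridges. The perimeter has not decreased, and the original map is recovered as the top skeleton. So it suffices to bound $\sum\rho^v\theta^{m-k}g'^kw^p$ over nonseparable maps with chains.

Call a loopless rooted map a *bush* if all faces other than the root face are bounded by cycles. A single vertex is a bush. Let $B(\xi)=\sum_dB_d\xi^d$ count bushes by root face degree, with weight $\rho$ per non-root vertex and $\theta$ per edge.

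A bush with an edge consists of its root block, with a bush attached in each corner of the root face. Hence $U=\xi B(\xi)$ is the least solution of $U=\xi\big(1+\rho\theta U(U+\Lambda(U))\big)$. Equivalently, it is the least positive solution of

$$\varphi(U)=1/\xi,\qquad\text{where }\ \varphi(u)=1/u+\rho\theta(u+\Lambda(u)).$$

The function $\varphi$ is convex, and Lemma 2 gives

$$\varphi(1)-\varphi(u^*)=\frac2{(2s+1)(s+2)}.$$

Choose $w\in(1,u^*)$ with $\varphi(w)-\varphi(u^*)>\sqrt{g'}$, and put $\xi=1/\varphi(w)$. By convexity, $w$ is the least solution of $\varphi(U)=1/\xi$, so $\xi B(\xi)=w$. Also $B$ converges at $1/\varphi(u^*)$, so $B_d=O(\varphi(u^*)^d)$.

Now insert a bush into each of the $p$ corners of the chain faces, and give every dart of the enlarged faces weight $\xi$. This accounts exactly for the factor $w^p$. Then delete the $k$ crossed edges. The chain faces merge into one face, of degree $d$ say, and the map becomes a bush.

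The deleted edges were nested chords of this face, so they can be restored in at most $\binom{d+2k}{2k}$ ways. The nonseparable map is then recovered as the root block. Up to a constant factor, our sum is therefore at most

$$\sum_{k,d}\binom{d+2k}{2k}\varphi(u^*)^d\,\xi^{d+2k}g'^k=\frac1{1-\xi\varphi(u^*)}\sum_k\Big(\frac{g'}{(\varphi(w)-\varphi(u^*))^2}\Big)^k<\infty .\qquad■$$

**Lemma 4.** *The total weight $g$ of the flexible networks at $x=\rho$ satisfies the hypothesis of Lemma 3.*

**Proof.** A flexible network contains a series component of type P or R, possibly the whole network. So $g'\le D_P(\rho)+D_R(\rho)=z-y-D_S(\rho)$. By (1) we have $z-y\le(1+z)(D_S(\rho)+D_R(\rho))$. Thus

$$g'\le zD_S(\rho)+(1+z)D_R(\rho)=\frac{59}{32(s+2)^3(3s+2)}.$$

The ratio of this to the bound in Lemma 3 is

$$\frac{59\,(2s+1)^2}{128\,(s+2)(3s+2)}<\frac{59}{96}.\qquad■$$

A *Boltzmann network* is a network of any size, chosen with probability proportional to its weight at $x=\rho$. By (1), its SPQR-tree is a branching process with four types. Given the skeleton of an R-node, the children are independent Boltzmann networks. The expected number of nodes is finite, because $D'(\rho)<\infty$.

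**Lemma 5.** *A Boltzmann network $N$ satisfies $\mathbb E\,\kappa(N)^\delta<\infty$ for some $\delta>0$.*

**Proof.** The rim is also a branching process of finite expected size. So its mean matrix $\mathbf M$ has spectral radius less than one.

The number of exposed children of a node has an exponential moment. For an S-node it is geometric. For a P-node it is a Poisson variable plus at most one, conditioned on being at least two. For an R-node, apply Lemma 3 with $k=0$ to the two faces at the root edge.

Let $\sigma$ be the number of states of a node. Then $\log\sigma$ has an exponential moment too, since $\sigma\le 2$ except at P-nodes, where it is the factorial of the number of children.

Choose a positive vector $h$ with $h_i>\mathbb E_i\log\sigma+(\mathbf Mh)_i$ for every type $i$. For small $\delta>0$,

$$\mathbb E_i\Big[\sigma^\delta\prod_{\text{exposed children}}e^{\delta h_{\text{type}}}\Big]\le e^{\delta h_i},$$

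because both sides equal one at $\delta=0$ and the left side has the smaller derivative there. Induction on the depth and monotone convergence give $\mathbb E_i\kappa^\delta\le e^{\delta h_i}$. ■

**Proof of Theorem 1(b).** Put $g_\delta=z\,\mathbb E[\kappa(N)^\delta;\ N\text{ flexible}]$ and $w_\delta=\mathbb E\,\kappa(N)^\delta$. By Lemma 5, these decrease to $g$ and $1$ as $\delta\downarrow0$. By Lemmas 3 and 4, we can fix $\delta>0$ such that the sum in Lemma 3 converges for $g_\delta$ and $w_\delta$.

Take a Boltzmann network of type R, and add up the $\delta$-th powers of the weights of all paths in the clusters of its top skeleton. Each such path becomes a chain when we move the root to its first face. Its crossed edges are flexible, and at most $p$ other edges contribute to its weight. If the network has size at most $n$, the old root has $O(n)$ possible positions. So the expectation of the sum, restricted to size at most $n$, is $O(n)$.

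For a network $N$, let $f(N)$ be the total of these sums over all its R-nodes, plus the sum of $\kappa^\delta$ over all its nodes. Then $\Pi^\delta\le f(N_0)$.

A Boltzmann network has $O(1)$ nodes in expectation, so $\rho^n[x^{n-2}]F=O(n)$ for the generating function $F$ of $f$. By (3), $\mathbb E\,\Pi^\delta=O(n^{7/2})$. Markov's inequality and Lemma 1 prove the claim for $G_{n,y}$.

For $\lfloor\mu n\rfloor$ edges, choose $y$ as in Fact 1 and condition on the number of edges. This increases the failure probability by a factor $O(\sqrt n)$, which is absorbed by increasing $c$. ■

### 4.3 Linear effort under the uniform distribution

From now on $y=1$. We show that $\mathbb E\,W=O(n)$ for a suitable $\gamma>1$.

A *marked map* is a rooted simple triconnected map with a second distinguished dart, which may equal the root. A probability distribution on marked maps is *monotone* if inserting an edge into a face never decreases the probability. Since $D(0)=1$ and $z>1$, the weights

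$$\rho^{v-2}z^{m-1}\qquad\text{and}\qquad[x^n]\,x^{v-2}D^{m-1} \tag{9}$$

both define monotone distributions. This holds whether or not the mark is required to be the root.

The *start faces* of a marked map are the two faces at the root edge and the face of the mark. For a set $X$ of non-root edges, a face is *reached* if one can get to it from a start face by crossing edges of $X$. Call $X$ *admissible* if each of its edges bounds a reached face. Let $\partial X$ consist of the other non-root edges that bound reached faces.

Put $\Phi(w)=w^2/(2-w)$, $\alpha=0.143$ and $\beta=0.951$.

**Lemma 6.** *Under every monotone distribution:*

*(i) the number $d$ of exposed edges satisfies $\mathbb E\,w^d\le\Phi(w)^2$ for $1\le w<2$;*

*(ii) $\mathbb E\sum_{X\text{ admissible}}\alpha^{|X|}\beta^{|\partial X|}\le 32$.*

**Proof.** We reveal faces one at a time. The *history* lists the darts of the revealed faces in order. It also records which of these darts and the two distinguished darts are equal or opposite. The next face is specified by a dart $d_1$ that is determined by the history and lies on no revealed face.

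Fix a history and $k\ge3$. Suppose that the next face is $d_1,\dots,d_l$ with $l>k$. Insert an edge from the head of $d_{k-1}$ to the tail of $d_1$. Face boundaries of a triconnected map are induced cycles, so the map stays simple.

This operation preserves the history and makes the next face have degree $k$. It is injective, because the new edge is the last edge of that face. By monotonicity,

$$\Pr(l>k\mid\text{history})\le\Pr(l=k\mid\text{history}).$$

Hence $\Pr(l\ge k\mid\text{history})\le2^{3-k}$, and so

$$\mathbb E[w^{l-1}\mid\text{history}]\le\sum_{k\ge3}2^{2-k}w^{k-1}=\Phi(w).$$

Revealing the two faces at the root edge proves (i).

For (ii), reveal the start faces. Then repeatedly take the first undecided non-root edge of a revealed face, and branch in two ways. Either put it into $\partial X$, with weight $\beta$. Or put it into $X$, with weight $\alpha$, and reveal the face behind it if that face is new. Complete runs correspond bijectively to admissible sets.

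Let $w=1.3$. The *potential* of a partial run is the product of its weights, times $w$ for each undecided edge. After the start faces have been revealed, its expectation is at most $(w\Phi(w))^3<32$. Summed over both branches and averaged over the map, a step replaces one factor $w$ by at most

$$\beta+\alpha\Phi(w)=0.951+0.143\cdot\frac{1.69}{0.7}<1.297<w .$$

So the expected total potential never increases, which proves (ii). ■

We need to turn such estimates into bounds on single coefficients. For a series $F$ with nonnegative coefficients and $0<\eta\le 1$, define

$$\|F\|=\sup_n\,(n+1)^{3/2}\rho^n[x^n]F,\qquad |F|_\eta=F(\rho)+\eta\|F\| .$$

Note that $F(\rho)\le3\|F\|$. By Fact 1, $\|D\|$ and $\|xD'\|$ are finite.

**Lemma 7.** *For series with nonnegative coefficients:*

*(i) $\|F_1\cdots F_j\|\le C_\eta\prod_i|F_i|_\eta$, where $C_\eta$ does not depend on $j$;*

*(ii) $\|F\|=O\big((j+1)\,z^{-j}\,\|FD^j\|\big)$.*

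**Proof.** (i) If $n=n_1+\dots+n_j$, then $n_i+1\ge(n+1)/j$ for some $i$. Therefore

$$\|F_1\cdots F_j\|\le j^{3/2}\sum_i\|F_i\|\prod_{k\ne i}F_k(\rho)\le j^{5/2}\eta^{-1}(1+\eta/3)^{1-j}\prod_i|F_i|_\eta .$$

The factor in front of the last product is bounded in $j$.

(ii) Let $\bar n$ be the expected size of a Boltzmann network. By Markov's inequality, the terms of $D^j$ of degree at most $2\bar nj$ contribute at least $z^j/2$ at $x=\rho$. So

$$\tfrac12z^j\rho^n[x^n]F\le\sum_{0\le i\le2\bar nj}\rho^{n+i}[x^{n+i}](FD^j)\le(2\bar nj+1)(n+1)^{-3/2}\|FD^j\|.\qquad■$$

Let $A(x)$ count networks $N$ with the additional weight $\lambda(N)$.

**Lemma 8.** *There is $\gamma_0>1$ such that $\|A\|<\infty$ and $A(\rho)\le\gamma+0.195$ for $1\le\gamma\le\gamma_0$.*

**Proof.** Let $U_d=\sum x^{v-2}D^{m-1-d}$, summed over the rooted simple triconnected maps with $d$ exposed edges. The numbers of states cancel the symmetry factors in (1). Writing $A=\gamma+A_S+A_P+A_R$ and $E=A_S+A_R$, we get

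$$A_S=x(\gamma+A_P+A_R)A,\qquad A_P=\sum_{k\ge2}E^k+\gamma\sum_{k\ge1}(k+1)E^k,\qquad A_R=\sum_dU_dA^d. \tag{10}$$

Lemma 6(i) with the first weight in (9) gives, for $z\le r<2z$,

$$\sum_dU_d(\rho)r^d\le2D_R(\rho)\,\Phi(r/z)^2 .$$

With the second weight and $w=3/2$, it gives $\|U_dD^d\|=O((2/3)^d)$. By Lemma 7(ii), $\sum_d\|U_d\|r^d$ converges for $r<3z/2$.

Now evaluate the right sides of (10) at $x=\rho$, $\gamma=1$ and

$$(A_S,A_P,A_R)=(0.0523,\ 0.1352,\ 0.0075).$$

The three values are at most

$$0.0382\cdot1.1427\cdot1.195<0.0522,$$

$$\frac{0.0598^2}{0.9402}+\frac1{0.9402^2}-1<0.1351,$$

$$0.0043\cdot\Phi(1.195/1.0941)^2<0.00743 .$$

So the triple is mapped strictly below itself. By continuity this remains true when $\gamma$ is close to 1 and the factors $x$ and $U_d$ are replaced by $|x|_\eta$ and $|U_d|_\eta$, for small $\eta$.

Iterating (10) from zero expands $A$ as a nonnegative combination of products of the factors $x$ and $U_d$. After the replacement, all iterates stay below our triple, so the expansion sums to at most $\gamma+0.195$. This bounds $A(\rho)$. Applying Lemma 7(i) to each product gives $\|A\|\le C_\eta(\gamma+0.195)$. ■

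The rigid networks contribute $I=\gamma/(1-\gamma x)$ to $A$. We fix $\gamma\in(1,\gamma_0)$ so close to 1 that

$$I(\rho)<1.04<\beta z,\qquad (A-I)(\rho)\le0.195-\frac\rho{1-\rho}<0.1554<\alpha z. \tag{11}$$

Consider an R-network together with a face $F$ of its skeleton. Take all faces that can be reached across flexible edges from $F$ or from the two faces at the root edge. Weight the pair by the product of $\lambda(N_e)$ over the non-root edges of these faces. Let $Y(x)$ count such pairs.

**Lemma 9.** $\|Y\|<\infty$.

**Proof.** Mark a dart of $F$. The flexible edges of the reached faces form an admissible set $X$, and the edges of $\partial X$ are rigid. So, coefficient by coefficient,

$$Y\le\sum_{i,j}V_{ij}\,(A-I)^iI^j,\qquad V_{ij}=\sum x^{v-2}D^{m-1-i-j}.$$

The last sum runs over marked maps and admissible sets with $|X|=i$ and $|\partial X|=j$.

The second weight in (9), summed over all marked maps, is $O((n+1)[x^n]D_R)$. Hence Lemma 6(ii) gives $\|V_{ij}D^{i+j}\|=O(\alpha^{-i}\beta^{-j})$. By Lemma 7(ii),

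$$\|V_{ij}\|=O\big((i+j+1)(\alpha z)^{-i}(\beta z)^{-j}\big).$$

By (11) and Lemma 8, we can choose $\eta$ with $|A-I|_\eta<\alpha z$ and $|I|_\eta<\beta z$. Then Lemma 7(i) shows that the norms of the terms are summable. ■

**Proof of Theorem 1(c).** Consider a network $N$, an R-node $\nu$ in its rim, and a cluster $K$ of $\nu$. Split this triple into two objects:

- the network of $\nu$, together with a face of $K$;
- the network $N'$ obtained from $N$ by replacing the network of $\nu$ with a marked copy of $K_4$ minus its root edge.

We have $\lambda(N)\le\lambda(N')\prod_e\lambda(N_e)$, where $e$ runs over the exposed edges of $\nu$. These edges are distinct from the hidden edges that bound $K$, and both kinds are counted in $Y$. So the term of $K$ in (4) is at most $\lambda(N')$ times the weight of the first object in $Y$.

The mark in $N'$ has fewer than $2\ell(N')$ possible positions, and $\ell\gamma^\ell=O(\gamma_0^\ell)$. By Lemma 8 for $\gamma_0$, the series of the second objects has finite norm. This remains true after dividing by $x^2/2$, the weight of the inserted copy. Call the quotient $J$.

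The contribution of one head to (4) is thus bounded, coefficient by coefficient, by $A+JY$. This series has finite norm by Lemmas 7–9.

Finally, replacing a head by a single marked dart leaves a network. The series of networks with a marked dart has finite norm, since $\|D\|$ and $\|xD'\|$ are finite. One more application of Lemma 7(i) shows that the generating function of $W$ has finite norm.

By (3), $\mathbb E\,W=O(n^{5/2}\cdot n^{-3/2})=O(n)$. Lemma 1 completes the proof. ■

## 5 Comparison with the computational results

The experiments in [14] were surprising because the graphs had exponentially many embeddings. The same is true in our model. The proof follows a counting argument of McDiarmid, Steger and Welsh [13].

**Proposition 1.** *For fixed $y>0$, the graph $G_{n,y}$ has $2^{\Omega(n)}$ embeddings with probability $1-2^{-\Omega(n)}$.*

**Proof.** An *ear* is a vertex of degree two with adjacent neighbours. For $n\ge4$, a graph with $j$ ears has at least $2^{j-1}$ embeddings, as one sees from its P-nodes.

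Let $b'_n$ be the weight of the graphs with at most $k$ ears, where $k\le n$. In such a graph, attach new ears to $k$ distinct edges. Including the choice of labels, this can be done in at least $\binom nk(n+k)!/n!$ ways. The result has at most $2k$ ears, so it arises at most $4^k$ times. Hence

$$\frac{b_{n+k}}{(n+k)!}\ge\frac{b'_n}{n!}\Big(\frac{y^2n}{4k}\Big)^k .$$

By Fact 1, $b'_n/b_n=O\big((4k/(\rho y^2n))^k\big)$. Take $k=\lfloor n\min(1,\rho y^2/8)\rfloor$. ■

Thus exponentially many embeddings, linearly many variables and fast exact optimization occur together in typical biconnected planar graphs.

Our results have three limits. First, the benchmark graphs of [14] have maximum degree four and come from other distributions, so Theorem 1 is not a statement about those test sets. Second, we obtain linear effort only for $y=1$. For other densities, the exponent in Theorem 1(b) depends on the density and on the failure probability. Third, the cost of a face must depend on that face alone. The numbers of bends and crossings, which motivated [14], arise from flows between faces and are not covered.
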